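\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mc}{\overline{\mathcal{M}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Best approximations by nonnegative tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

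\begin{abstract}
A nonnegative tensor always has a best approximation of bounded nonnegative rank. We determine how far this extends to nonnegative tensor networks. On a hypergraph, optimal solutions exist for all data and all dimensions exactly when the hypergraph is acyclic. On a graph with internal nodes, they do so exactly when pruning and series-parallel reductions leave a forest. In each remaining case there are dimensions for which existence fails on an open set of strictly positive tensors, whichever norm or smooth Bregman divergence is used.
\end{abstract}
\maketitle

\section{Overview}

This article is built around a question of Harshman, who asked whether nonnegativity constraints prevent the degeneracy seen in fitting the \textsc{parafac} model. Lim and Comon \cite{LC} proved that they do. We ask the same question of models with several summation indices, of which \textsc{parafac} is the case of a single index.

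Section~\ref{sec:normal} gives a probabilistic normal form for acyclic models. Sections~\ref{sec:cyclic} and~\ref{sec:bridge} exhibit two obstructions to existence, each affecting a set of data of positive volume. The second is caused by the nonnegativity constraints themselves. Section~\ref{sec:exist} combines these results into necessary and sufficient conditions for existence, and Section~\ref{sec:bregman} carries them over to Bregman divergences. In Section~\ref{sec:psd} one of our examples settles a conjecture of Klingler, Netzer, and De les Coves \cite{KND}.

\section{Introduction}

A nonnegative tensor network describes a tensor through nonnegative factors that share summation indices, called \textit{bonds}. Nonnegative \textsc{parafac} has one bond, common to all the factors, while a tensor ring of order three has three:
\[
\sum\nolimits_{p}\bu_p\otimes\mathbf{v}_p\otimes\bw_p,
\qquad
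\sum\nolimits_{p,q,s}\bu_{pq}\otimes\mathbf{v}_{qs}\otimes\bw_{sp}.
\]
Tucker, tensor train, block term, and lattice models arise from other patterns of sharing. We call such a pattern a \textit{format}. Once the ranges of the indices are fixed, the format defines a set $\M$ of nonnegative tensors, and fitting it to a tensor $A$ means finding
\begin{equation}\label{approx}
Y\in\operatorname*{argmin}\nolimits_{X\in\M}\norm{A-X}.
\end{equation}
If there is no such $Y$, the factors are unbounded along every minimizing sequence.

For a single bond, \eqref{approx} always has a solution \cite[Theorem~6.1]{LC}. In the Frobenius norm that solution is almost always unique \cite{QCL}, and the existence proof also works for other cones of factors \cite{KND,McC}. The strongest results we know for several bonds are those of Klingler, Netzer, and De les Coves \cite{KND}. They showed that $\M$ is closed when the bonds are the edges of a tree. They also showed that $\M$ need not be closed for a ring, using a tensor from the study of unconstrained networks \cite{BLF,LQY}.

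Two questions remain. One is which formats have the existence property. The other is whether its failure can affect typical data. The second is not answered by showing that $\M$ is not closed. Complex tensor networks need not form closed sets, yet almost every tensor has a best approximation by them \cite{QML}. The restricted Boltzmann machine studied in \cite{SM} is not closed, yet it contains all of its strictly positive limit points. The ring example in \cite{KND} is a single sparse tensor. By contrast, unconstrained real \textsc{parafac} is known to fail on a set of positive volume \cite{dSL}.

We answer both questions for two classes of formats. The definitions are in Sections~\ref{sec:formats} and~\ref{sec:exist}, and the results are as follows.
\begin{enumerate}[\upshape(I)]
\item Consider a format on any hypergraph. If it is acyclic, then \eqref{approx} has a solution for all dimensions, tensors, and norms. Suppose instead that it is not acyclic, that every bond has dimension at least two, and that every mode has dimension at least the product of the dimensions of its bonds. Then for each norm there is a nonempty open set of strictly positive tensors for which \eqref{approx} has no solution (Theorem~\ref{thm:main}).
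\item Consider a format on any graph, in which prescribed internal nodes carry no mode. If pruning and series-parallel reductions turn the graph into a forest, then \eqref{approx} always has a solution. Otherwise, for suitable dimensions and each norm, it has no solution on a nonempty open set of strictly positive tensors (Theorem~\ref{thm:graph}).
\end{enumerate}
Statement (I) contains the theorem of \cite{LC} and the nonnegative tree and ring results of \cite{KND} just mentioned. Statement (II) includes a format for matrices that is always well posed with real factors and is ill posed on an open set with nonnegative factors.

The sufficiency of these conditions is the easier half. It combines the compactness argument of \cite{LC} with the junction tree factorization familiar from graphical models \cite{Lau}. Most of our work goes into the converse. When all variables of a log-linear model are observed, it is classical that cycles produce limits that do not factor \cite{GMS,Hab}, and we start from such limits. In that setting, however, every positive table has a maximum likelihood estimate. Here the bond variables are hidden. We must therefore control every decomposition of every nearby tensor, and the failure turns out to reach positive data.

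\section{Tensor networks as hypergraphs}\label{sec:formats}

Write $[n]=\{1,\dots,n\}$. A \textit{format} on the \textit{nodes} $1,\dots,k$ is a finite family of subsets of $[k]$, its \textit{bonds}. Each bond has at least two nodes, and repetitions are allowed. Give each bond $b$ a dimension $r_b\geq1$ and each node $v$ a dimension $d_v\geq1$, and put
\[
H=\prod\nolimits_b[r_b],\qquad H_v=\prod\nolimits_{b\ni v}[r_b],\qquad\rho_v=|H_v|.
\]
For $h\in H$, we write $h(b)$ for its value on the bond $b$, and $h_v\in H_v$ for its restriction to the bonds containing $v$. The set $\M\subseteq\R_+^{d_1\times\dots\times d_k}$ consists of all tensors
\begin{equation}\label{model}
X=\sum\nolimits_{h\in H}\bff_1(h_1)\otimes\dots\otimes\bff_k(h_k),\qquad\bff_v:H_v\to\R_+^{d_v}.
\end{equation}
A node with $d_v=1$ contributes no mode and acts as an internal core. The single bond $[k]$ gives the tensors of nonnegative rank at most $r_b$. The edges of a path give tensor trains, those of a cycle give tensor rings, and those of a star whose center has $d_v=1$ give the Tucker model. The two bonds $\{1,2,3\}$ and $\{1,2\}$ give a block term model.

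\begin{definition}
A format is \textbf{acyclic} if there is a tree with node set $[k]$ in which every bond induces a connected subgraph. Otherwise it is \textbf{cyclic}.
\end{definition}

Acyclic formats are also called hypertrees. We will use their classical characterization; see \cite[Section~1.3]{BLS}, or \cite{BFMY} for the dual form. A format is acyclic if and only if both of the following hold.
\begin{enumerate}
\item[(H1)] Every family of pairwise intersecting bonds has a common node.
\item[(H2)] The intersection graph of the bonds has no chordless cycle of length four or more.
\end{enumerate}

As in \cite{LC}, $\norm{X}_E$ is the sum of the absolute values of the entries of $X$, and $\norm{X}_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. A tensor is \textit{positive} if all its entries are. The group $G=\operatorname{GL}_{d_1}(\R)\times\dots\times\operatorname{GL}_{d_k}(\R)$ acts on tensors mode by mode. If every matrix in $g\in G$ is nonnegative, then $g$ maps $\M$ into $\M$, and hence maps the closure $\Mc$ into $\Mc$. Any solution of \eqref{approx} also minimizes the distance from $A$ over $\Mc$.

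We will need an elementary fact about smooth embedded submanifolds.

\begin{lemma}\label{lem:flat}
Let $\cO$ be a submanifold of a finite-dimensional normed space, let $X\in\cO$, and let $\eta>0$. For all $P,Q\in\cO$ sufficiently close to $X$ and all $\lambda\in[0,1]$,
\begin{enumerate}[\upshape(i)]
\item $P-Q$ is within $\eta\norm{P-Q}$ of each of the tangent spaces $\mathsf{T}_X\cO$ and $\mathsf{T}_Q\cO$;
\item $\lambda P+(1-\lambda)X$ is within $\eta(1-\lambda)\norm{P-X}$ of a point of $\cO$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $X$, write $\cO$ as the set of points $X+\xi+q(\xi)$ with $\xi\in\mathsf{T}_X\cO$, where $q$ and its derivative vanish at $0$. On a small ball the derivative of $q$, and so its Lipschitz constant, is as small as we wish. This gives (i). For (ii), compare with the point of parameter $\lambda\xi$ and use $q(\lambda\xi)-\lambda q(\xi)=[q(\lambda\xi)-q(\xi)]+(1-\lambda)q(\xi)$.
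\end{proof}

\section{Nonnegative decomposition in acyclic formats}\label{sec:normal}

Suppose the format is acyclic, and root its tree at node $1$. Each bond has a unique node nearest the root, which we call its \textit{top}. Split each $\alpha\in H_v$ as $(\alpha^+,\alpha^-)$, where $\alpha^+$ lists the values on the bonds with top $v$ and $\alpha^-$ lists the others. The next statement extends \cite[Proposition~4.1]{LC} by the usual elimination along a junction tree.

\begin{proposition}\label{prop:normal}
In an acyclic format, every $X\in\M$ has a decomposition \eqref{model} in which
\[
\sum\nolimits_{\alpha\in H_1}\norm{\bff_1(\alpha)}_1=\norm{X}_E,
\qquad
\sum\nolimits_{\alpha^+}\norm{\bff_v(\alpha^+,\alpha^-)}_1=1
\quad\text{for all }v\neq1\text{ and all }\alpha^-.
\]
\end{proposition}

\begin{proof}
Take any decomposition and visit the nodes $v\neq1$, children before parents. At $v$, let $m(\alpha^-)=\sum_{\alpha^+}\norm{\bff_v(\alpha^+,\alpha^-)}_1$. Every bond listed in $\alpha^-$ contains the parent of $v$, so we may multiply the factor of the parent by $m$. Where $m>0$, divide $\bff_v$ by $m$. Where $m=0$, replace $\bff_v(\cdot,\alpha^-)$ by any nonnegative family with the required sum. No term of \eqref{model} changes, and the normalization at $v$ is not disturbed later.

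By nonnegativity, $\norm{X}_E=\sum_h\prod_v\norm{\bff_v(h_v)}_1$. Sum over the variables $h_v^+$ in the same order. A bond with top $v$ contains only $v$ and descendants of $v$. Thus, when $v$ is reached, $h_v^+$ occurs in no remaining factor except that of $v$, which sums to $1$. Only the factor of the root is left at the end.
\end{proof}

When $\norm{X}_E=1$, the normalized factors are conditional probability tables. Each node receives the hidden values $h_v^-$ from its parent, and then draws its observed index together with the new hidden values $h_v^+$. With one bond this is the na\"{\i}ve Bayes model.

\section{Nonexistence of globally optimal solutions for cyclic formats}\label{sec:cyclic}

Throughout this section the format is cyclic, $r_b\geq2$ for all $b$, and $d_v\geq\rho_v$ for all $v$. We first construct a sparse tensor $X_0\in\Mc$ and describe $\M$ near it. We then move to a nearby positive tensor and step away from $\M$.

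Let $L$ be the space of real functions on $H$ of the form $h\mapsto\sum_va_v(h_v)$. Call a set $S\subseteq H$ \textit{full} if $h\mapsto h_v$ maps $S$ onto $H_v$ for every $v$. The two functions that begin the next proof come from Haberman's example \cite{Hab} and from the cycle inequalities of the cut polytope \cite{BM}.

\begin{lemma}\label{lem:c}
There is a nonzero nonnegative $c\in L$, with zero set $S$, such that
\begin{enumerate}[\upshape(i)]
\item $S$ is full;
\item every function in $L$ that vanishes on $S$ is a multiple of $c$;
\item $c$ is not of the form $a_u(h_u)+a_v(h_v)$ for any two nodes $u,v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a nonzero nonnegative $c_0\in L$ whose zero set is full. Given bonds $b_1,\dots,b_m$, put $\sigma_i=1$ if $h(b_i)=1$ and $\sigma_i=-1$ otherwise. Every sign vector $\sigma$ occurs, since $r_b\geq2$.

If (H1) fails, let $b_1,\dots,b_m$ be a minimal family violating it. Then $m\geq3$, and any $m-1$ of these bonds share a node. Hence any function of at most $m-1$ of the $\sigma_i$ lies in $L$. Put
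\[
c_0=\prod_{i=1}^m(1+\sigma_i)+\prod_{i=1}^3(1-\sigma_i)\prod_{i=4}^m(1+\sigma_i).
\]
The monomial $\sigma_1\cdots\sigma_m$ cancels, so $c_0\in L$. This function is nonzero on just two sign vectors, which differ in three places. Each node $v$ lies outside some $b_i$. If $c_0(h)\neq0$, changing $h(b_i)$ so as to reverse $\sigma_i$ gives a zero of $c_0$ with the same $h_v$. So the zero set is full.

If (H2) fails, let $b_1,\dots,b_m$ be a chordless cycle with $m\geq4$. Put $\tau_i=\sigma_i\sigma_{i+1}$ for $i<m$, $\tau_m=-\sigma_m\sigma_1$, and
\[
c_0=m-2-(\tau_1+\dots+\tau_m).
\]
Consecutive bonds share a node, so $c_0\in L$. The vectors $\tau$ that occur are exactly the sign vectors with product $-1$, and each determines $\sigma$ up to an overall sign. Hence $c_0$ is nonnegative and nonzero, and it vanishes when exactly one $\tau_i$ is $-1$. A node lies in at most two of the $b_i$, and if in two, they are consecutive. So prescribing $h_v$ fixes at most one $\tau_i$ and the overall sign. We can choose the other $\tau_j$ so that $c_0=0$, and the zero set is again full.

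The nonnegative functions in $L$ form a pointed polyhedral cone. Write $c_0$ as a sum of generators of extreme rays, and let $c$ be one of the summands. Its zero set contains that of $c_0$, which gives (i). If $a\in L$ vanishes on $S$, then $c\pm\varepsilon a\geq0$ for small $\varepsilon$, and extremality gives (ii).

Finally, suppose that $c(h)=a_u(h_u)+a_v(h_v)$. Given $h\in H$, choose $h',h''\in S$ with $h'_u=h_u$ and $h''_v=h_v$. They agree on every bond containing both $u$ and $v$, so some $\tilde h\in H$ has $\tilde h_u=h''_u$ and $\tilde h_v=h'_v$. Then $c(h)+c(\tilde h)=c(h')+c(h'')=0$, and so $c(h)=0$. As $h$ was arbitrary, this contradicts $c\neq0$.
\end{proof}

Scale $c$ so that its least positive value is $1$. Identify $H_v$ with a subset of $[d_v]$, and let $E_h=\be_{h_1}\otimes\dots\otimes\be_{h_k}$. Every bond has at least two nodes, so
\begin{equation}\label{two}
h\neq h'\quad\Longrightarrow\quad h_v\neq h'_v\text{ for at least two nodes }v.
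\end{equation}
For $s>0$ define
\[
X_0=\sum\nolimits_{h\in S}E_h,\qquad X(s)=\sum\nolimits_{h\in H}s^{c(h)}E_h=X_0+sZ(s),\qquad Z=\sum\nolimits_{c(h)=1}E_h.
\]
Since $c\in L$, the weight $s^{c(h)}$ is a product of functions of the $h_v$, and therefore $X(s)\in\M$. As $s\to0$ we have $Z(s)\to Z$ and $X(s)\to X_0$. For the ring of order three with all $r_b=2$, one may take $X_0$ to be the $2\times2$ matrix multiplication tensor without the two terms whose three indices coincide.

\begin{lemma}\label{lem:local}
Let $U$ be a neighborhood of the identity in $G$, and let $s_0>0$. Every $Y\in\M$ sufficiently close to $X_0$ can be written as $g\cdot X(s)$ with $g\in U$ and $0<s<s_0$.
\end{lemma}

\begin{proof}
It suffices to show that any sequence $Y_n\to X_0$ in $\M$ has a subsequence of the form $g_n\cdot X(s_n)$, with $g_n$ tending to the identity and $s_n\to0$. Normalize the vectors in a decomposition of $Y_n$ to get
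\[
Y_n=\sum\nolimits_hw_n(h)\,\bu_{n,1}(h_1)\otimes\dots\otimes\bu_{n,k}(h_k),\qquad w_n(h)=\prod\nolimits_v\norm{\bff_{n,v}(h_v)}_1,
\]
where each $\bu_{n,v}(\alpha)$ is a probability vector, chosen arbitrarily if $\bff_{n,v}(\alpha)=0$. The sums $\sum_hw_n(h)=\norm{Y_n}_E$ are bounded. Along a subsequence, then, $w_n\to w$ and $\bu_{n,v}\to\bu_v$, and
\begin{equation}\label{limit}
X_0=\sum\nolimits_hw(h)\,\bu_1(h_1)\otimes\dots\otimes\bu_k(h_k).
\end{equation}

By \eqref{two} and the fullness of $S$, each $\be_\alpha$ with $\alpha\in H_v$ is a mode-$v$ fiber of $X_0$. By \eqref{limit} it is a nonnegative combination of the probability vectors $\bu_v(\beta)$, $\beta\in H_v$, so it is one of them. There are only $\rho_v$ of these vectors. Hence there is a permutation $\pi_v$ of $H_v$ with $\bu_v(\pi_v(\alpha))=\be_\alpha$ for all $\alpha$.

We claim that these permutations come from a single permutation of $H$. If $h\in S$, then $\langle X_0,E_h\rangle=1$, and \eqref{limit} shows that some $h'\in H$ satisfies $h'_v=\pi_v(h_v)$ for all $v$. So, for any bond $b$ and nodes $u,v\in b$, the function
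\[
h\longmapsto\pi_u(h_u)(b)-\pi_v(h_v)(b)
\]
vanishes on $S$. It lies in $L$, so by Lemma~\ref{lem:c}(ii) it is a multiple of $c$, and by Lemma~\ref{lem:c}(iii) it is zero. Thus for \textit{every} $h\in H$ there is $\psi(h)\in H$ with $\psi(h)_v=\pi_v(h_v)$ for all $v$. The map $\psi$ is injective, which proves the claim.

Replacing each $\bff_{n,v}$ by $\bff_{n,v}\circ\pi_v$ therefore only reorders the terms of $Y_n$. After this replacement $\bu_v(\alpha)=\be_\alpha$, and $w$ is the indicator function of $S$. Since $S$ is full, no $\bff_{n,v}(\alpha)$ vanishes for large $n$. Hence $w_n>0$ and $\log w_n\in L$.

Fix a complement $L'$ of $\R c$ in $L$, and write $\log w_n=a_n+(\log s_n)c$ with $a_n\in L'$. Restriction to $S$ is injective on $L'$, and $a_n\to0$ on $S$, so $a_n\to0$. Since $w_n\to0$ off $S$, it follows that $s_n\to0$. Using a fixed linear right inverse of the map $(a_v)_v\mapsto\sum_va_v(h_v)$, write $a_n(h)=\sum_va_{n,v}(h_v)$ with $a_{n,v}\to0$. Let $g_{n,v}$ be the identity matrix with its column $\alpha$ replaced by $\exp(a_{n,v}(\alpha))\bu_{n,v}(\alpha)$ for each $\alpha\in H_v$. Then $g_n$ tends to the identity and $Y_n=g_n\cdot X(s_n)$.
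\end{proof}

Choose $h^*$ with $c(h^*)=1$, and let $\ell(Y)=\langle Y,E_{h^*}\rangle$, so that $\ell(Z)=1$. Fix a norm, scaled so that $|\ell(Y)|\leq\norm{Y}$ for all $Y$. Put
\[
C=1+\norm{Z},\qquad\eta=\frac{1}{100C^2},\qquad\cZ=\{Z'\mid\norm{Z'-Z}<\eta\}.
\]
Every $Z'\in\cZ$ has $\norm{Z'}\leq C$ and $\ell(Z')\geq1/2$. The next lemma says that, near a certain positive tensor, $\M$ lies strictly to one side of a submanifold of $\Mc$.

\begin{lemma}\label{lem:edge}
There are a submanifold $\cO$ and a positive tensor $X\in\cO$ such that
\begin{enumerate}[\upshape(i)]
\item $|\ell(P-X)|\leq\eta\norm{P-X}$ for all $P\in\cO$;
\item all points of $\cO$ sufficiently close to $X$ lie in $\Mc$;
\item every $Y\in\M$ sufficiently close to $X$ has the form $Y=P+sZ'$, where $P\in\cO$, $Z'\in\cZ$, and
\[
0<s\leq6\norm{Y-X},\qquad\norm{P-X}\leq7C\norm{Y-X}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
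The orbit map $g\mapsto g\cdot X_0$ has constant rank. So the identity has arbitrarily small open neighborhoods $U$ for which $\cO=U\cdot X_0$ is a submanifold and the map $U\to\cO$ is open. A tangent vector at $X_0$ is a sum of tensors obtained by applying a matrix to one mode of $X_0$. By \eqref{two}, and because $h^*\notin S$, the functional $\ell$ vanishes on all such tensors.

By Lemma~\ref{lem:flat}(i), we may take $U$ so small that $|\ell(P-Q)|\leq\eta\norm{P-Q}$ for all $P,Q\in\cO$. We may also take $U$ and $s_0$ so small that $g\cdot Z(s)\in\cZ$ whenever $g\in U$ and $0<s<s_0$. Let $\mathcal N$ be an open neighborhood of $X_0$ on which Lemma~\ref{lem:local} applies. Choose $g_0\in U$ consisting of positive matrices, with $X=g_0\cdot X_0\in\mathcal N$.

Then $X$ is positive and (i) holds. Since $U\to\cO$ is open, every point of $\cO$ near $X$ is $g\cdot X_0$ for some $g$ consisting of positive matrices. This gives (ii). If $Y\in\M\cap\mathcal N$, then $Y=g\cdot X_0+s\,g\cdot Z(s)$, which has the form $P+sZ'$ required in (iii). Moreover,
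\[
\frac s2\leq\ell(Y-X)-\ell(P-X)\leq\norm{Y-X}+\eta\bigl(\norm{Y-X}+Cs\bigr)\leq\frac32\norm{Y-X}+\frac s4.
\]
This is the bound on $s$, and the other bound follows from $P-X=Y-X-sZ'$.
\end{proof}

\begin{theorem}\label{thm:cyclic}
Let the format be cyclic, with all $r_b\geq2$ and all $d_v\geq\rho_v$. For every norm there is a nonempty open set of positive tensors that have no best approximation in $\M$.
\end{theorem}

\begin{proof}
Consider the tensors $A=X-tZ''$ with $Z''\in\cZ$ and $0<t<t_0$. They form an open set, and they are positive if $t_0$ is small. Suppose that one of them has a best approximation $Y\in\M$, and let $\mu=\norm{A-Y}$. Since $X\in\Mc$, we have $\mu\leq Ct$ and $\norm{Y-X}\leq2Ct$. For small $t_0$, Lemma~\ref{lem:edge} gives $Y=P+sZ'$ with $s>0$ and $\norm{P-X}\leq14C^2t$. Consequently
\begin{equation}\label{lower}
\mu\geq\ell(Y-A)=\ell(P-X)+s\ell(Z')+t\ell(Z'')\geq-0.14\,t+0.5\,t=0.36\,t.
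\end{equation}

Let $\lambda=t/(t+s)<1$ and $Q=\lambda P+(1-\lambda)X$. Since $\lambda s=(1-\lambda)t$,
\[
A-Q=\lambda(A-Y)+(1-\lambda)t(Z'-Z''),
\]
and so $\norm{A-Q}\leq\lambda\mu+0.02(1-\lambda)t$. For small $t_0$, Lemmas~\ref{lem:flat}(ii) and~\ref{lem:edge}(ii) give a point of $\Mc$ within $0.14(1-\lambda)t$ of $Q$. Its distance from $A$ is at most $\lambda\mu+0.16(1-\lambda)t$. By \eqref{lower} this is less than $\mu$, a contradiction.
\end{proof}

\section{Nonexistence of globally optimal solutions for the bridge}\label{sec:bridge}

Theorem~\ref{thm:cyclic} does not apply when a cycle passes through internal cores, and some such cycles are harmless. We now study one that is not. The \textit{bridge} has four nodes, with $d_3=d_4=1$, and the bonds
\[
\{1,3\},\ \{1,4\},\ \{2,3\},\ \{2,4\},\ \{3,4\}\qquad\text{of dimensions}\qquad2,\ 3,\ 3,\ 2,\ 2.
\]
Writing $\boxtimes$ for the Kronecker product, we see that $\M$ consists of the matrices $WNK$ with $W\in\R_+^{d_1\times6}$, $K\in\R_+^{6\times d_2}$, and
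\begin{equation}\label{N}
N=P_1\boxtimes Q_1+P_2\boxtimes Q_2,\qquad P_m\in\R_+^{2\times3},\quad Q_m\in\R_+^{3\times2}.
\end{equation}
The ranks of such sums without sign constraints are studied in \cite{GLS}. Call a nonnegative square matrix \textit{monomial} if it has exactly one positive entry in each row and each column.

\begin{lemma}\label{lem:bridge}
No matrix of the form \eqref{N} is monomial. Nevertheless, $\Mc$ is the set of all matrices of nonnegative rank at most $6$.
\end{lemma}

\begin{proof}
Suppose $N$ is monomial. Each summand has rank at most $4$, so both are nonzero. It follows that each $P_m$ and $Q_m$ has at most one positive entry in each row and each column. The nonzero rows of the $m$th summand form a set $I_m\times J_m$ with $|J_m|\leq2$, and these two sets cover $[2]\times[3]$. This forces $I_1=I_2=[2]$. The same argument for columns shows that both columns of each $Q_m$ are nonzero. Hence $|J_1|=|J_2|=2$, and there is some $j\in J_1\cap J_2$. The rows $(1,j)$ and $(2,j)$ of $N$ have one positive entry each, so $P_1$ and $P_2$ have the same support. They therefore have a common zero column, which gives a zero column of $N$. This is a contradiction.

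For the second assertion take
\[
P_1=Q_1^\top=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},\qquad P_2=Q_2^\top=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix}.
\]
The entry of $N$ in row $(i,j)$ and column $(i',j')$ is $1$ if $(i',j')$ equals $(i,j)$ or $(i+1,j-1)$, and is $0$ otherwise. Group the rows by $i+j$ and the columns by $i'+j'$. After reordering, $N$ is block diagonal with two blocks $[1]$ and two blocks $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Positive row and column scalings turn the latter into $\left[\begin{smallmatrix}1&\varepsilon\\0&1\end{smallmatrix}\right]$. Permutations and scalings can be absorbed in the outer factors, so letting $\varepsilon\to0$ shows that every nonnegative product $WK$ lies in $\Mc$. Conversely, the set of these products contains $\M$ and is closed \cite[Proposition~6.2]{LC}.
\end{proof}

For example, the $6\times6$ identity matrix is in $\Mc$ but not in $\M$, since $WNK=I$ would give $N$ a nonnegative inverse and make it monomial. To obtain positive examples we use a positive matrix with a unique nonnegative factorization. From now on $d_1=d_2=30$. Let $W_*$ be the $30\times6$ matrix with rows
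\[
\be_i+\tfrac1{30}(\one-\be_j),\qquad i,j\in[6],\quad i\neq j,
\]
where $\one$ is the vector of ones. Each row has exactly one zero, so $X_*=W_*W_*^\top$ is positive. The next proof uses the comparison with a second-order cone due to Huang, Sidiropoulos, and Swami \cite{HSS}.

\begin{lemma}\label{lem:unique}
The matrix $X_*$ has rank $6$. If $X_*=WK$ with $W\in\R_+^{30\times6}$ and $K\in\R_+^{6\times30}$, then $W=W_*F$ and $K=F^{-1}W_*^\top$ for a monomial matrix $F$.
\end{lemma}

\begin{proof}
We claim that $W_*\bx\geq0$ implies $\langle\one,\bx\rangle\geq\norm{\bx}_2$, with equality only if $\bx$ is a nonnegative multiple of a standard basis vector. Adding the rows of $W_*$ gives $\langle\one,\bx\rangle\geq0$, and the claim is clear if $\bx\geq0$. Otherwise let $x_j>0$ be a largest entry, let $p$ be the sum of the other positive entries, and let $-n<0$ be the sum of the negative entries. For each negative entry $x_i$, the row $(i,j)$ gives $-x_i\leq p/30$. Thus $p>0$ and $n\leq p/6$. Also $x_j+p\leq5x_j$, and therefore
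\[
\langle\one,\bx\rangle^2-\norm{\bx}_2^2\geq2\bigl(x_jp-(x_j+p)n\bigr)\geq x_jp/3>0.
\]
This proves the claim. Applying it to $\pm\bx$ shows that $W_*$ has trivial kernel, so $X_*$ has rank $6$.

Any factorization as in the statement therefore has $W=W_*F$ and $K=F^{-1}W_*^\top$ with $F$ invertible. The claim applies to the columns $\bx_i$ of $F$ and to the rows $\by_i$ of $F^{-1}$. Hence
\[
6=\one^\top FF^{-1}\one=\sum\nolimits_i\langle\one,\bx_i\rangle\langle\one,\by_i\rangle\geq\sum\nolimits_i\norm{\bx_i}_2\norm{\by_i}_2\geq\sum\nolimits_i\langle\bx_i,\by_i\rangle=6.
\]
Equality holds throughout, so each $\bx_i$ is a positive multiple of a standard basis vector.
\end{proof}

Let $\mathcal R$ be the manifold of $30\times30$ matrices of rank $6$. The relation between zeros of the factors and the boundary of $\Mc\cap\mathcal R$, which we use next, is studied in general in \cite{KK}.

\begin{lemma}\label{lem:interior}
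Every $Y\in\M$ sufficiently close to $X_*$ lies in $\mathcal R$ and has a neighborhood in $\mathcal R$ that is contained in $\Mc$.
\end{lemma}

\begin{proof}
A matrix $Y\in\M$ near $X_*$ has rank exactly $6$. We claim that in each of its nonnegative factorizations of inner dimension $6$, every row of the left factor and every column of the right factor has at most one zero. Otherwise take a sequence of counterexamples tending to $X_*$, and scale the columns of the left factors to have sum $1$. Both factors are then bounded, and a limit of a subsequence contradicts Lemma~\ref{lem:unique}.

Write $Y=WNK$. The matrix $N$ is invertible and not monomial, so one of its columns has two positive entries. By the claim for the factorization $W(NK)$, the matrix $WN$ has a positive column. Now write $Y=\sum_{i=1}^6\bw_i\bk_i^\top$, using the columns of $WN$ and the rows of $K$, with $\bw_1>0$. By the claim for $(WN)K$, the sum of any two of the $\bw_i$ is positive, as is the sum of any two of the $\bk_i$.

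If $\bw_i>0$ and $j\neq i$, replace $\bw_i$ by $\bw_i-\varepsilon\bw_j$ and $\bk_j$ by $\bk_j+\varepsilon\bk_i$. For small $\varepsilon>0$ this preserves $Y$, keeps all positive entries positive, and makes $\bk_j$ positive. There is a symmetric move with the two factors exchanged. We may thus make $\bk_2,\dots,\bk_6$ positive, then all the $\bw_i$, and finally $\bk_1$. So $Y$ is a product of two positive matrices of rank $6$. Multiplication is a submersion from pairs of full-rank factors onto $\mathcal R$. Hence all nearby points of $\mathcal R$ also have positive factorizations, and they lie in $\Mc$ by Lemma~\ref{lem:bridge}.
\end{proof}

\begin{theorem}\label{thm:bridge}
For the bridge with $d_1=d_2=30$ and for every norm, there is a nonempty open set of positive matrices that have no best approximation in $\M$.
\end{theorem}

\begin{proof}
For $\delta>0$ let $B_\delta=X_*(I+\delta\one\one^\top)^{-1}\in\mathcal R$. If $B_\delta=WK$ were a nonnegative factorization of inner dimension $6$, then $K$ would have no zero row. The matrix $X_*$ would then have the positive right factor $K(I+\delta\one\one^\top)$, contrary to Lemma~\ref{lem:unique}. So $B_\delta\notin\Mc$. Let $\mathcal U_\delta$ be the open ball about $B_\delta$ of radius $\delta\operatorname{dist}(B_\delta,\Mc)$. As $\delta\to0$ these balls shrink to $X_*$, so for small $\delta$ they consist of positive matrices.

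If the theorem fails, there are matrices $A\in\mathcal U_\delta$, along a sequence $\delta\to0$, with best approximations $Y\in\M$. Since $A\to X_*\in\Mc$, we have $Y\to X_*$. Also $\norm{A-B_\delta}\leq\delta\norm{B_\delta-Y}$. Apply Lemma~\ref{lem:flat}(i) to the distinct points $B_\delta,Y\in\mathcal R$. It gives $V\in\mathsf T_Y\mathcal R$ with
\begin{equation}\label{tangent}
\norm{A-Y-V}=o(\norm{A-Y}).
\end{equation}
Fix a term far along the sequence, and let $\gamma$ be a curve in $\mathcal R$ with $\gamma(0)=Y$ and $\gamma'(0)=V$. By Lemma~\ref{lem:interior}, $\gamma(\varepsilon)\in\Mc$ for small $\varepsilon>0$. But for such $\varepsilon$,
\[
\norm{A-\gamma(\varepsilon)}\leq(1-\varepsilon)\norm{A-Y}+\varepsilon\norm{A-Y-V}+o(\varepsilon)<\norm{A-Y},
\]
which is a contradiction.
\end{proof}

The matrix $N$ constructed in Lemma~\ref{lem:bridge} is invertible. With real factors, the bridge therefore represents exactly the matrices of rank at most $6$, and these form a closed set. So in this format nonnegativity constraints create degeneracy, the opposite of their effect on \textsc{parafac}.

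\section{Existence of globally optimal solutions for nonnegative networks}\label{sec:exist}

We can now give the exact range of the existence theorem for hypergraphs.

\begin{theorem}\label{thm:main}
Fix a format, dimensions $r_b$ and $d_v$, and a norm. Each of the following statements implies the next. If $r_b\geq2$ for all $b$ and $d_v\geq\rho_v$ for all $v$, then all four are equivalent.
\begin{enumerate}[\upshape(a)]
\item The format is acyclic.
\item The set $\M$ is closed.
\item Every $A\in\R^{d_1\times\dots\times d_k}$ has a best approximation in $\M$.
\item Almost every positive tensor has a best approximation in $\M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): Decompose the terms of a convergent sequence in $\M$ as in Proposition~\ref{prop:normal}. All factors are bounded, and a limit of a subsequence of the factors decomposes the limit tensor.

(b) $\Rightarrow$ (c) holds because the distance to a nonempty closed set is attained in finite dimensions, and (c) $\Rightarrow$ (d) is trivial. Under the conditions on the dimensions, (d) $\Rightarrow$ (a) follows from Theorem~\ref{thm:cyclic}.
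\end{proof}

We turn to formats with prescribed cores. Let $\Gamma$ be a graph without loops, possibly with parallel edges, whose edges are the bonds. Let $T$ be a nonempty set of nodes, the \textit{terminals}. A choice of dimensions is \textit{admissible} if $d_v=1$ for all $v\notin T$. Consider three reductions.
\begin{enumerate}
\item[(R1)] Replace two parallel edges by one.
\item[(R2)] Replace a nonterminal node of degree two, having two distinct neighbors, by an edge between those neighbors.
\item[(R3)] Delete a nonempty set of nonterminal nodes that has at most one neighbor outside the set.
\end{enumerate}
We say that $\Gamma$ \textit{contains a triangle} if it has three disjoint connected sets of nodes, each containing a terminal, with an edge between any two of them. It \textit{contains a bridge} if it has disjoint connected sets $V_1,\dots,V_4$, of which $V_1$ and $V_2$ each contain a terminal, with an edge between $V_i$ and $V_j$ for every pair $\{i,j\}\neq\{1,2\}$. The following lemma is a form of Duffin's theorem on series-parallel networks \cite{Duf}. We include a proof because we allow any number of terminals.

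\begin{lemma}\label{lem:graph}
If $\Gamma$ contains neither a triangle nor a bridge, then any maximal sequence of reductions ends in a forest.
\end{lemma}

\begin{proof}
We begin with two facts about a simple $2$-connected graph $\Lambda$.

First, any three nodes $x,y,z$ of $\Lambda$ can be placed, one each, in three disjoint, connected, pairwise adjacent sets. If they lie on a cycle, cut it into three arcs. If not, take a cycle through $x$ and $y$, and two paths from $z$ to the cycle that meet only at $z$. Their ends cannot be $x$ and $y$, so one path ends at a third node $z'$. Cut the cycle into arcs containing $x,y,z'$, and attach that path to the last arc.

Second, suppose that $xy$ is an edge and that all nodes other than $x,y$ have degree at least three. Then $\Lambda$, with terminals $x$ and $y$, contains a bridge with $x\in V_1$ and $y\in V_2$. Such a bridge makes no use of the edge $xy$. We argue by induction on the number of nodes, which is at least four. If $\Lambda$ is $3$-connected, take $V_1=\{x\}$ and apply the first fact in $\Lambda-x$ to three neighbors of $x$, one of them $y$. Otherwise some pair $\{x',y'\}$ separates $\Lambda$. Since $x$ and $y$ are adjacent, some component $K$ of $\Lambda-\{x',y'\}$ contains neither. The subgraph induced on $K\cup\{x',y'\}$, with the edge $x'y'$ added if absent, is a smaller graph satisfying the hypotheses. It contains a bridge with terminals $x',y'$. By Menger's theorem there are two disjoint paths from $\{x,y\}$ to $\{x',y'\}$, and they avoid $K$. Add them to $V_1$ and $V_2$, exchanging these two names if necessary.

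Now reduce $\Gamma$ as far as possible. Undoing a reduction preserves the presence of a triangle or a bridge, so the resulting simple graph contains neither. Suppose that it has a cycle, and so a $2$-connected block $\Lambda$. For $v\in\Lambda$, let $K_v$ be the component containing $v$ after the edges of $\Lambda$ are deleted. These sets are disjoint. Call $v$ a \textit{port} if $K_v$ contains a terminal.

There are at least two ports, since otherwise (R3) would apply to the union of the $K_v$ over the other nodes of $\Lambda$. There are at most two, since otherwise the first fact would give a triangle after the sets $K_v$ are attached. Call the ports $x$ and $y$. Any other $v\in\Lambda$ has $K_v=\{v\}$ by (R3), and then has degree at least three in $\Lambda$ by (R2). Apply the second fact to $\Lambda$ with the edge $xy$ added if absent, and attach $K_x$ and $K_y$. This gives a bridge, a contradiction.
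\end{proof}

\begin{theorem}\label{thm:graph}
For a graph $\Gamma$ with terminals $T$, the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item The graph can be reduced to a forest by \textup{(R1)--(R3)}.
\item For all admissible dimensions $\M$ is closed, so that every tensor has a best approximation in $\M$ in every norm.
\item For all admissible dimensions there is a norm in which almost every positive tensor has a best approximation in $\M$.
\item The graph contains neither a triangle nor a bridge.
\end{enumerate}
If these statements fail, there are admissible dimensions for which, in each norm, a nonempty open set of positive tensors has no best approximation.
\end{theorem}

\begin{proof}
We ignore modes of dimension one throughout.

(a) $\Rightarrow$ (b): With suitable dimensions on the reduced graph, each reduction leaves $\M$ unchanged. In (R1), give the new edge the product of the two dimensions. In (R2), the removed node holds a nonnegative $r'\times r''$ matrix, say with $r'\leq r''$. Absorbing it into the neighbor on the side of $r''$ leaves one edge of dimension $r'$, and the matrix $[I\ \,0]$ gives the reverse inclusion. In (R3), the removed nodes sum to a nonnegative function of bonds at their one outside neighbor, or to a scalar, and this can be absorbed. For the reverse inclusion, take the removed factors to be constant. A forest is an acyclic format, so Theorem~\ref{thm:main} applies.

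(b) $\Rightarrow$ (c) is trivial, and (d) $\Rightarrow$ (a) is Lemma~\ref{lem:graph}.

It remains to prove the last assertion when (d) fails, which also gives (c) $\Rightarrow$ (d). Let $V_i$ be the sets forming a triangle or a bridge. Select one edge for each required adjacency, and one terminal in each $V_i$ that is required to have one. For a triangle, give the selected edges dimension $2$ and the selected terminals dimension $4$. For a bridge, use the dimensions of Theorem~\ref{thm:bridge}. Choose a spanning tree of each $V_i$, and make its edges large enough to carry a copy of all the selected indices at $V_i$. Set every other dimension to $1$.

The nodes of $V_i$ then sum to an arbitrary nonnegative array in the selected indices at $V_i$. Indeed, factors with entries $0$ and $1$ can force all copies of an index to agree, and one node can also evaluate the desired array. Nodes outside the $V_i$ contribute only scalars. Thus $\M$ is exactly the set defined by the ring of order three or by the bridge. Apply Theorem~\ref{thm:cyclic} or Theorem~\ref{thm:bridge}.
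\end{proof}

Two limits of these results should be noted. They do not decide every individual choice of dimensions; for instance, a cyclic format with very small modes may represent all nonnegative tensors. They also do not classify the cyclic formats that have both prescribed cores and bonds with more than two nodes.

\section{Bregman divergences}\label{sec:bregman}

Existence extends at once to other measures of fit. If $\M$ is closed, then any lower semicontinuous loss on the nonnegative tensors, with values in $[0,\infty]$ and bounded sublevel sets, attains its infimum on $\M$, because those sublevel sets meet $\M$ in compact sets. This covers the setting of \cite[Proposition~7.2]{LC}, on giving the loss the value $\infty$ outside the closed set used there. For every $A\geq0$ it also covers the Kullback--Leibler divergence on the whole orthant,
\[
D_{\operatorname{KL}}(A,Y)=\sum\nolimits_j\bigl[a_j\log(a_j/y_j)-a_j+y_j\bigr],
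\]
with the usual conventions at zero.

For nonexistence, let $\varphi$ be a $C^2$ function on the positive tensors whose Hessian is everywhere positive definite. For positive $A$ and $Y$, put
\[
D_\varphi(A,Y)=\varphi(A)-\varphi(Y)-\langle\nabla\varphi(Y),A-Y\rangle.
\]
When $Y$ has zero entries, define $D_\varphi(A,Y)$ as the lower limit through positive tensors. We call $D_\varphi$ a \textit{smooth Bregman divergence}. The Kullback--Leibler and Itakura--Saito divergences are examples.

\begin{proposition}\label{prop:bregman}
Let $\M$ be as in Theorem~\ref{thm:cyclic} or Theorem~\ref{thm:bridge}. For every smooth Bregman divergence there is a nonempty open set of positive tensors $A$ for which $D_\varphi(A,\cdot)$ has no minimizer on $\M$. The same therefore holds for the dimensions in the last assertion of Theorem~\ref{thm:graph}.
\end{proposition}

\begin{proof}
The gradient of $D_\varphi(A,\cdot)$ at a positive $Y$ is $\nabla^2\varphi(Y)(Y-A)$, and so
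\[
D_\varphi(A,Y)=\int_0^1\theta\,\bigl\langle\nabla^2\varphi(A+\theta(Y-A))(Y-A),\,Y-A\bigr\rangle\,d\theta.
\]
Fix a positive $X\in\Mc$, and let $\langle\cdot,\cdot\rangle_X$ and $\norm{\cdot}_X$ be the inner product and norm defined by $\nabla^2\varphi(X)$. Keeping only the part of the integral near $A$ gives $D_\varphi(A,Y)\geq\kappa\min\{\norm{Y-A}_X^2,1\}$ for some $\kappa>0$, all $A$ near $X$, and all $Y\geq0$. A minimizer $Y\in\M$ is at least as good as every positive point of $\Mc$, including $X$. So if $A\to X$ and each $A$ has a minimizer $Y$, then $Y\to X$. The integral formula then yields
\begin{equation}\label{near}
\norm{Y-A}_X\leq(1+o(1))\norm{X-A}_X.
\end{equation}

For the bridge, take $X=X_*$ and follow the proof of Theorem~\ref{thm:bridge} in the Frobenius norm as far as \eqref{tangent}. The derivative of the loss along $\gamma$ at $Y$ is
\[
\langle\nabla^2\varphi(Y)(Y-A),V\rangle=-(1+o(1))\norm{Y-A}_X^2<0,
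\]
which gives the same contradiction.

For a cyclic format, take $X$ and $\cO$ from Lemma~\ref{lem:edge} in the Frobenius norm. Let $\Pi$ be the orthogonal projection onto $\mathsf T_X\cO$, and put $\ell_0=\ell-\ell\circ\Pi$. This functional vanishes on $\mathsf T_X\cO$. By Lemma~\ref{lem:edge}(i), it is at least $1/2-\eta C\geq1/4$ on $\cZ$. Define $R$ by $\langle R,\cdot\rangle_X=\ell_0$, and consider the open sets
\[
\{X-tR'\mid0<t<\varepsilon,\ \norm{R'-R}_F<\varepsilon\}.
\]
If the proposition fails, they contain a sequence $A=X-tR+o(t)$, with $t\to0$, whose terms have minimizers $Y\in\M$. By \eqref{near} and Lemma~\ref{lem:edge}(iii), we have $Y=P+sZ'$ with $s>0$, and both $Y-X$ and $P-X$ are $O(t)$. Squaring and expanding \eqref{near} gives
\[
\norm{Y-X}_X^2+2t\,\ell_0(P-X)+2ts\,\ell_0(Z')\leq o(t^2).
\]
The second term is $o(t^2)$ by Lemma~\ref{lem:flat}(i), and the third is positive. Hence $Y-X=o(t)$, and then $P-X=o(t)$ by Lemma~\ref{lem:edge}(iii). At every point $Q$ of the segment from $P$ to $Y$, the derivative of the loss in the direction $Z'$ is therefore
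\[
\langle\nabla^2\varphi(Q)(Q-A),Z'\rangle=t\,\ell_0(Z')+o(t)>0.
\]
So $D_\varphi(A,P)<D_\varphi(A,Y)$ for small $t$. Since $P$ is then a positive point of $\Mc$, this is a contradiction.
\end{proof}

The tensors in $\M$ with unit $E$-norm form a statistical model in which the bonds are hidden variables.

\begin{corollary}
If $\M$ is closed, this model has a maximum likelihood estimate for every sample. For $\M$ as in Proposition~\ref{prop:bregman}, there is a nonempty open set of positive distributions with the following property: under independent sampling from any of them, almost surely no maximum likelihood estimate exists once the sample is large enough.
\end{corollary}

\begin{proof}
For distributions $A,Y$ and $\lambda>0$ we have $D_{\operatorname{KL}}(A,\lambda Y)=D_{\operatorname{KL}}(A,Y)+\lambda-1-\log\lambda$. Since $\M$ is a cone, the minimizers of $D_{\operatorname{KL}}(A,\cdot)$ on $\M$ are exactly the maximum likelihood estimates for the empirical distribution $A$. This proves the first assertion. The set of $A$ without a minimizer is invariant under positive scaling, so by Proposition~\ref{prop:bregman} it contains a nonempty relatively open set of positive distributions. Now apply the strong law of large numbers.
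\end{proof}

\section{Aside: positive semidefinite decompositions}\label{sec:psd}

Nonnegative decompositions have a quantum analogue. Let $\Psi=\sum_{h\in H}E_h$, regarded as a vector in $\bigotimes_v\mathbb C^{H_v}$. Let $\mathcal P$ be the set of tensors with entries
\begin{equation}\label{psd}
x_{j_1\cdots j_k}=\Psi^*(F_{1,j_1}\otimes\dots\otimes F_{k,j_k})\Psi,
\end{equation}
where each $F_{v,j}$ is a Hermitian positive semidefinite matrix of size $\rho_v$. Diagonal matrices give $\M$, so $\M\subseteq\mathcal P$. For a ring with all $r_b=r$, the set $\mathcal P$ consists of the tensors of cyclic positive semidefinite rank at most $r$. Conjecture~2 of \cite{KND} asserts that this rank can exceed the corresponding border rank, that is, that $\mathcal P$ can fail to be closed. The next result proves this for every ring of order $k\geq3$ and every $r\geq2$. Its last step compares stabilizers, as is done for unconstrained rings in \cite{LQY}.

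\begin{proposition}
For every cyclic format with all $r_b\geq2$ and all $d_v\geq\rho_v$, the set $\mathcal P$ is not closed.
\end{proposition}

\begin{proof}
The tensor $X_0$ of Section~\ref{sec:cyclic} lies in $\Mc\subseteq\overline{\mathcal P}$. Suppose that it has the form \eqref{psd}. We may discard the indices outside $H_v$.

Fix $v$. With all other indices fixed, \eqref{psd} equals $\operatorname{tr}(F_{v,j_v}B)$ for a positive semidefinite matrix $B$. Each $\be_\alpha$ is a mode-$v$ fiber of $X_0$, so there are positive semidefinite $B_\alpha$ with $\operatorname{tr}(F_{v,\beta}B_\alpha)=\delta_{\alpha\beta}$. The range of $B_\alpha$ thus contains a vector $\bz_\alpha$ such that $F_{v,\beta}\bz_\alpha\neq0$ exactly when $\beta=\alpha$. These vectors form a basis of $\mathbb C^{H_v}$. It follows that $F_{v,\alpha}=\mathbf a_{v,\alpha}\mathbf a_{v,\alpha}^*$, where the $\mathbf a_{v,\alpha}$ also form a basis. Let $g_v$ be the invertible matrix with rows $\mathbf a_{v,\alpha}^*$. The entries of $X_0$ are the squared moduli of those of $g\cdot\Psi$. In particular, $g\cdot\Psi$ is a linear combination of the $E_h$ with $h\in S$.

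For $S'\subseteq H$, let $\mathsf D(S')$ be the identity component of the group of diagonal elements of $\prod_v\operatorname{GL}_{\rho_v}(\mathbb C)$ that fix each $E_h$ with $h\in S'$. It is a torus. Its Lie algebra consists of the families of functions $a_v:H_v\to\mathbb C$ with $\sum_va_v(h_v)=0$ on $S'$. The function $c$ shows that $\dim\mathsf D(S)>\dim\mathsf D(H)$.

We claim that $\mathsf D(H)$ is a maximal torus of the stabilizer of $\Psi$. Distinct $\alpha,\beta\in H_v$ differ on some bond $b$, and $b$ contains a node $u\neq v$. The family with $a_v(h_v)=h(b)$, $a_u(h_u)=-h(b)$, and all other members zero lies in the Lie algebra of $\mathsf D(H)$, and it has $a_v(\alpha)\neq a_v(\beta)$. So everything that commutes with $\mathsf D(H)$ is diagonal. A diagonal element fixing $\Psi$ fixes every $E_h$, and the claim follows.

All maximal tori of a complex linear algebraic group are conjugate \cite[\S21.3]{Hum}, so no torus fixing $\Psi$ has dimension greater than $\dim\mathsf D(H)$. But $g^{-1}\mathsf D(S)g$ is such a torus. This contradiction shows that $X_0\notin\mathcal P$.
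\end{proof}

\end{document}
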